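\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Sample Average Approximation Under Low-Rankness\\ Without Smoothness or Lipschitz Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

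\begin{document}
\maketitle

\begin{abstract}
We study convex stochastic programs over $p$-by-$p$ positive semidefinite matrices that have an optimal solution of rank $s$. Classical theory for the sample average approximation (SAA) asks for about $p^2/\epsilon^2$ scenarios to reach accuracy $\epsilon$. For smooth, Lipschitz and sub-exponential costs, Liu, Hernandez and Lee obtained $s^2p/\epsilon^3$, up to logarithms, with a penalty that favors low rank. They left tightness and general constraints open. We prove that $O(sp/\epsilon^2)$ scenarios suffice, with no logarithmic factor and under general convex constraints, as soon as the \emph{values} of the cost have bounded second moments. Smoothness, Lipschitz continuity, moments of subgradients and restricted strong convexity are all unnecessary. The method is a single convex program, the SAA regularized by a weighted log-determinant barrier, which pushes the solution \emph{away} from low rank. More generally, with moments of order $q\in(1,2]$, the method attains the rate $(sp/n)^{1-1/q}$ from $n$ scenarios, and this is minimax optimal up to a universal constant. A solution of high rank is unavoidable: a method with polynomially many subgradient queries can be forced to return rank $\Omega(p/\ln p)$ even when $s=1$.
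\end{abstract}

\section{Introduction}

When the decision in a stochastic program (SP) is a matrix, the number of unknowns is quadratic in its order. So is the number of scenarios required by the classical theory of the sample average approximation (SAA). Yet the optimal matrix often has low rank. Following work on sparse solutions \cite{LWYLY}, Liu, Hernandez and Lee \cite{LHL} asked how far a tractable variant of the SAA can exploit this without restricted strong convexity (RSC), a condition that stochastic programs often violate. We determine the optimal sample size for convex costs under assumptions on their values alone, and we attain it with one convex program.

Let $\mathcal S_p$ be the cone of $p$-by-$p$ positive semidefinite matrices, let $\cX\subseteq\mathcal S_p$ be closed and convex, and let $Z$ be a random scenario. The true problem is
\begin{equation}\label{eq:true}
\min\{\F(X):=\E[f(X,Z)]:\ X\in\cX\}.
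\end{equation}
Given i.i.d.\ copies $Z_1,\dots,Z_n$ of $Z$, the SAA minimizes $\frac1n\sum_if(X,Z_i)$. On a bounded set, and for Lipschitz, light-tailed costs, its suboptimality gap is at most of order $\sqrt{p^2\ln n/n}$ \cite{SDR}. The structure to be exploited is the following.

\begin{assumption}\label{as:rank}
For an integer $1\le s\le p$ and some $R>0$, problem \eqref{eq:true} has an optimal solution $X^*$ with $\rk(X^*)\le s$ and $\sigma_{\max}(X^*)\le R$.
\end{assumption}

For $\cX=\mathcal S_p$, the regularized SAA (RSAA) of \cite{LHL} puts a concave penalty on the eigenvalues. Suitable stationary points then have low rank, and a covering argument bounds their gap by
\begin{equation}\label{eq:old}
\tilde O(1)\cdot\Big(\frac{s^{1/3}p^{2/3}}{n^{2/3}}+\frac{s^{2/3}p^{1/3}}{n^{1/3}}\Big)\ln(np),
\end{equation}
where $\tilde O(1)$ collects the constants of the problem. The costs must be Lipschitz, sub-exponential and smooth in the eigenvalues.

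These conditions are restrictive. Recourse costs are typically nonsmooth. Moreover, low-rank matrices lie on the boundary of $\mathcal S_p$, where a convex function can have infinite slope. For instance, if $Z\succ0$, the Bures--Wasserstein cost $\tr X+\tr Z-2\tr(Z^{1/2}XZ^{1/2})^{1/2}$ has no subgradient at any singular $X$. The shortfall cost $[1-\ip ZX]_+$, with $Z\succeq0$, takes values in $[0,1]$, while its subgradients need not even have a mean.

Our method has no such requirements. The matrices allowed by Assumption~\ref{as:rank} have the convex hull
\[
\cK_s:=\{X:\ 0\preceq X\preceq RI,\ \tr X\le sR\}.
\]
On its interior we define the barrier
\begin{equation}\label{eq:barrier}
\Phi(X):=-\ln\det X-\frac ps\ln\det(RI-X)-\ln(sR-\tr X).
\end{equation}
With $f_\tau:=\max\{f,-\tau\}$ and parameters $\lambda,\tau>0$, we solve
\begin{equation}\label{eq:rsaa}
X^{RSAA}:=\argmin_{X\in\cX\cap\inte\cK_s}\Big\{\mathcal F_{n,\lambda}(X):=\frac1n\sum_{i=1}^nf_\tau(X,Z_i)+\lambda\Phi(X)\Big\}.
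\end{equation}
The floor at $-\tau$ preserves convexity and is inactive for nonnegative costs. We show that if the costs are convex and $\E f(X,Z)^2\le K^2$ for each $X\in\cK_s$, then
\begin{equation}\label{eq:new}
\E\,\F(X^{RSAA})-\F(X^*)\le CK\sqrt{\frac{sp}{n}}
\end{equation}
for a universal constant $C$. No method, tractable or not, improves on \eqref{eq:new} by more than a constant factor. We also treat infinite variance, high confidence and unknown rank.

Earlier bounds that avoid the factor $p^2$ use more information about the cost. The theory of nuclear-norm and related penalties mostly relies on RSC \cite{NRWY}, as does recent work on nonsmooth regularized SAA \cite{CFTZ}. Prediction bounds without RSC are known for particular losses, such as least squares \cite{RT}. Mirror descent \cite{NJLS}, strongly convex regularization \cite{SSSS} and the entropy-free SAA bounds of Liu and Tong \cite{LT} need a Lipschitz constant or moments of subgradients. Without regularization, even Lipschitz costs can require as many scenarios as there are variables \cite{Feldman,CLY}.

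The closest technique is due to Abernethy, Hazan and Rakhlin \cite{AHR}, who brought self-concordant regularizers and their local norms into online learning. For costs that are bounded almost surely, their analysis yields the rate $\sqrt{p\ln n/n}$. Tsai, Cheng and Li \cite{TCL} obtained a similar rate for the logarithmic loss with the log-determinant barrier. Both use a bound on the local norm of the subgradient that holds in every scenario. A moment bound at each fixed decision supplies no such bound, and the rate $\sqrt{p\ln n/n}$ is then false. Our main new ingredient, Proposition~\ref{pr:round}, shows that the loss in sample size is a factor of order $s$, rather than the factor $p^2$ given by a direct argument.

Section~\ref{sec:main} states the assumptions and results, Section~\ref{sec:overview} outlines the proof, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendix.

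\subsection{Notations}
We write $\ip AB=\tr(A^\top B)$, $\|A\|=\sigma_{\max}(A)$ for the spectral norm, $\|A\|_*$ for the nuclear norm, and $[t]_+=\max\{t,0\}$. For a random variable, $\|\xi\|_{L_q}=(\E|\xi|^q)^{1/q}$. \emph{Random signs} are independent and uniform on $\{-1,1\}$. The letters $C$ and $c$ denote positive universal constants, which may change between occurrences and which we have not optimized.

\section{Sample complexity of the barrier-regularized SAA}\label{sec:main}

\subsection{Assumptions}

Besides Assumption~\ref{as:rank}, we use convexity and a moment bound. The cost is measurable in the scenario throughout.

\begin{assumption}\label{as:convex}
For every $z$, the function $f(\cdot,z)$ is finite and convex on $\cK_s$. The set $\cX$ meets $\inte\cK_s$.
\end{assumption}

\begin{assumption}\label{as:moment}
For some $q\in(1,2]$ and $K>0$, one of the following holds.
\begin{enumerate}
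\item[(a)] \emph{Pointwise moments:} $\|f(X,Z)\|_{L_q}\le K$ for each $X\in\cK_s$. In this case let $k:=s$.
\item[(b)] \emph{Envelope:} $\sup_{X\in\cK_s}|f(X,z)|\le\bar f(z)$ for a measurable $\bar f$ with $\|\bar f(Z)\|_{L_q}\le K$. In this case let $k:=1$.
\end{enumerate}
\end{assumption}

\begin{remark}
Case (a) is the weaker condition and is our main concern.
\begin{enumerate}
\item If $f\ge0$, convexity and Minkowski's inequality show that (a) need only be checked at matrices of rank at most $s$. For the regression loss $|y-\ip AX|$, it is enough to bound the $q$th moments of $y$ and of $\ip AX$ at those matrices. The design may be arbitrarily degenerate.
\item In \cite{LHL} the \emph{centered} cost has sub-exponential norm at most $K_0$ at each $0\preceq X\preceq RI$. If also $|\F|\le M$ on $\cK_s$, then (a) holds with $q=2$ and $K=C(K_0+M)$. The two sets of hypotheses are not nested. The bound \eqref{eq:old} allows nonconvex costs and depends on a smoothness constant, whereas ours needs convexity and depends on $M$.
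\item If $\tr X=sR$ throughout $\cX$, as for density matrices, delete the last term of \eqref{eq:barrier} and take interiors relative to that hyperplane. The proofs are the same, with $d_0=0$ and $\tr H=0$ in Proposition~\ref{pr:round}.
\end{enumerate}
\end{remark}

\subsection{The choice of parameters}

Given a number $\nu\ge kp$, set
\begin{equation}\label{eq:param}
\tau:=K\Big(\frac n\nu\Big)^{1/q},\qquad \lambda:=\frac{k\tau}n,\qquad \rho_n:=K\Big(\frac\nu n\Big)^{1-1/q}.
\end{equation}
The default is $\nu=kp$, and larger values give higher confidence. For $t\ge0$, let $X_t$ minimize
\begin{equation}\label{eq:Xt}
\sum_{i=1}^tf_\tau(X,Z_i)+n\lambda\,\Phi(X)\quad\text{over }\cX\cap\inte\cK_s .
\end{equation}
Thus $X_n=X^{RSAA}$. The objective is continuous and strictly convex on $\inte\cK_s$, and it tends to infinity at the boundary. Hence $X_t$ exists, is unique, and is a symmetric measurable function of $Z_1,\dots,Z_t$.

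\subsection{Main results}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:rank}--\ref{as:moment} hold, and use \eqref{eq:param} with $\nu=kp$. Let $\Gamma\ge0$, and let $\hat X\in\cX\cap\inte\cK_s$ satisfy $\mathcal F_{n,\lambda}(\hat X)\le\mathcal F_{n,\lambda}(X^{RSAA})+\Gamma$ almost surely. Then, for every $n\ge1$,
\[
\E\,\F(\hat X)-\F(X^*)\le CK\Big(\frac{kp}n\Big)^{1-1/q}+4K\sqrt{\frac\Gamma\lambda}.
\]
\end{theorem}
\begin{proof}Deferred to Appendix~\ref{ap:main}.\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}
\item For $q=2$, the sample size is $O(K^2sp/\epsilon^2)$ in case (a). In case (b) it is $O(K^2p/\epsilon^2)$ even when $s=p$. Up to a logarithm and the treatment of tails, case (b) also follows from \cite{AHR}.
\item The proof uses only that $X^*\in\cX\cap\cK_s$. A solution of full rank with trace at most $sR$ is therefore covered too.
\item Rectangular $p_1$-by-$p_2$ decisions are covered with $p=p_1+p_2$, by taking $A=2X_{12}$, where $X_{12}$ is the off-diagonal block. This maps $\cK_s$ into $\{A:\|A\|\le R,\ \|A\|_*\le sR\}$. The map is onto, because $A=U\Sigma V^\top$ is the image of $\frac12\binom UV\Sigma\binom UV^{\!\top}$.
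\item The accuracy $\Gamma=\lambda/n$ suffices, and it can be reached in polynomial time. Suppose that subgradient and separation oracles are given, that the sampled costs are at most $MK$ in absolute value, and that $\cX\cap\cK_s$ contains a ball of radius $r_0R$ in its known affine hull. On $(1-\theta)X^{RSAA}+\theta(\cX\cap\cK_s)$, the objective exceeds its minimum by at most $2\theta MK-3p^2\lambda\ln(1-\theta)$. The ellipsoid method \cite{GLS} therefore needs a number of operations polynomial in $p$, $n$ and $\ln(2+M/r_0)$.
\end{enumerate}
\end{remark}

Averaging the solutions for nested samples makes the failure probability exponentially small. Let $m:=\lceil n/2\rceil$ and
\[
\bar X:=\frac1m\sum_{t=n-m+1}^nX_{t-1}.
\]

\begin{theorem}\label{th:prob}
Let Assumptions~\ref{as:rank}--\ref{as:moment} hold, and use \eqref{eq:param} with any $\nu\ge kp$. There are deterministic weights $0\le\omega_i\le2/n$ with sum one such that, with probability at least $1-2e^{-\nu}$,
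\[
\F(\bar X)\le\sum_{i=1}^n\omega_if_\tau(X^*,Z_i)+C\rho_n .
\]
The sum on the right has expectation at most $\F(X^*)+\rho_n$.
\end{theorem}
\begin{proof}Deferred to Appendix~\ref{ap:prob}.\end{proof}

Tails beyond the $q$th moment thus matter only at the single point $X^*$. The next corollary treats the sub-exponential setting of \cite{LHL}. There, not knowing the rank raises the dependence on $s$ from quadratic to cubic. Here it costs a constant factor.

\begin{corollary}\label{co:adapt}
Let Assumption~\ref{as:rank} hold, and let Assumption~\ref{as:convex} hold with $\cK_p$ in place of $\cK_s$. Suppose that $\E e^{|f(X,Z)|/K}\le2$ for each $X\in\cK_p$. Let $\delta\in(0,1)$ and $n\ge sp+\ln(1/\delta)$. From $2n$ scenarios, by solving $O(n\ln(2p))$ programs of the form \eqref{eq:Xt} and without knowing $s$, one finds $\hat X\in\cX$ such that
\[
\F(\hat X)-\F(X^*)\le CK\sqrt{\frac{sp+\ln(1/\delta)}n}
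\]
with probability at least $1-4\delta$.
\end{corollary}
\begin{proof}Deferred to Appendix~\ref{ap:adapt}.\end{proof}

The rate in Theorem~\ref{th:main} is optimal in all parameters at once.

\begin{theorem}\label{th:lower}
Fix $p\ge2$, $1\le s\le p$, $n\ge1$, $q\in(1,2]$, $K,R>0$ and either case of Assumption~\ref{as:moment}. For every method that maps $n$ scenarios to a feasible decision $\hat X$, possibly at random, some instance with nonnegative costs satisfies Assumptions~\ref{as:rank}--\ref{as:moment} and
\[
\E\,\F(\hat X)-\F(X^*)\ge cK\min\Big\{1,\frac{kp}n\Big\}^{1-1/q}.
\]
\end{theorem}
\begin{proof}Deferred to Appendix~\ref{ap:lower}.\end{proof}

The solution of \eqref{eq:rsaa} has full rank. Our last result shows that, without smoothness, every efficient black-box method must come close to this. A \emph{first-order oracle} returns the value and one subgradient of the cost at a queried point.

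\begin{theorem}\label{th:rank}
Let $s=R=1$ and $\cX=\cK_1$, and let $r\ge1$ be an integer. Consider any randomized method that makes at most $T$ queries in $\cK_1$ and returns $\hat X\in\cK_1$. There is a deterministic convex cost $\F:\cK_1\to[0,1]$ that vanishes at a matrix of rank one, and a first-order oracle for it, such that
\[
\Prob\big[\rk(\hat X)\le r\ \text{ and }\ \F(\hat X)<1/2\big]\le4r(T+1)e^{-p/(4r)}.
\]
\end{theorem}
\begin{proof}Deferred to Appendix~\ref{ap:rank}.\end{proof}

\begin{remark}
If $T$ is polynomial in $p$, a successful method must return rank $\Omega(p/\ln p)$. Matrices of that rank have $\Omega(p^2/\ln p)$ degrees of freedom. The strategy behind \eqref{eq:old}, which bounds the rank of the computed solution and then covers all matrices of that rank, therefore cannot give a nearly linear sample size for such methods.
\end{remark}

\section{Proof Overview and Techniques}\label{sec:overview}

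\subsection{General ideas}

We replace covering by stability, as in \cite{BE,SSSS}, and we measure stability in the local norm $\|H\|_X:=(\nabla^2\Phi(X)[H,H])^{1/2}$, as in \cite{AHR}. The effect of one scenario is governed by the squared slope of its cost in that norm. The task is to bound this slope when the cost is controlled only at points chosen \emph{before} the scenario is drawn. Probing along each axis of the local unit ball loses a factor of order $p^2$.

Instead we probe at a random matrix $Y\in\cK_s$ with mean $X$. It may lie far outside the local unit ball. For a subgradient $G$ at $X$, convexity bounds $\ip G{Y-X}$ from above by $f(Y,z)-f(X,z)$. This one-sided bound is enough, because a centered polynomial of degree two in random signs has a positive part comparable to its standard deviation. Random signs in an eigenbasis, averages of rank-one matrices and fourth-moment estimates are familiar from the rounding of semidefinite relaxations \cite{BNR,SYZ,HLNZ}. Here they enter only the analysis, and they must match the Hessian of $\Phi$ near every face of $\cK_s$.

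\subsection{Proof Roadmap}

\begin{description}
\item[Step 1. \it Bias.] The barrier raises the sampled objective by at most $3p\lambda$, even though $\Phi(X^*)$ may be infinite. This is the duality-gap estimate on a central path, and it has no logarithm. The weight $p/s$ in \eqref{eq:barrier} is affordable because $\tr X^*\le sR$ (Lemmas~\ref{le:barrier} and~\ref{le:min}).
\item[Step 2. \it A random probe.] We construct $Y$ so that $\E[\ip G{Y-X}]_+$ is at least $c/\sqrt s$ times the dual local norm of $G$, for every $G$. The weight $p/s$ makes this possible in the directions that mix small and large eigenvalues (Proposition~\ref{pr:round}).
\item[Step 3. \it From values to slopes.] The local slope of the cost then has $L_q$ norm at most $CK\sqrt s$, uniformly up to the boundary (Proposition~\ref{pr:slope}).
\item[Step 4. \it Leaving one scenario out.] A scenario of moderate slope barely moves the solution. For any other scenario, the floor $-\tau$ limits the gain from fitting it. This gives an inequality that holds for every sample (Proposition~\ref{pr:loo}).
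\item[Step 5. \it Conclusion.] Taking expectations proves Theorem~\ref{th:main}. Theorem~\ref{th:prob} adapts the forward and backward martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ}.
\end{description}

\section{Conclusions}\label{sec:concl}

Convex stochastic programs with a rank-$s$ solution and cost values of bounded second moment have sample complexity $\Theta(sp/\epsilon^2)$. A barrier-regularized SAA attains it under general convex constraints. For convex costs this settles the two questions left in \cite{LHL}, on constraints and on the optimal rate, in a model with no regularity of the cost. The dependence on the rank comes entirely from the difference between pointwise moments and an envelope. We do not know whether a polynomial-time method can achieve the same rate with $K^2$ replaced by the variance of the cost, when $\F$ is an arbitrary convex function.

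\appendix
\section{Technical proofs}

Rescaling $X$ changes $\Phi$ by an additive constant, so we take $R=1$. We write $\cK:=\cK_s$ and $\Lambda:=n\lambda=k\tau$. By \eqref{eq:param},
\begin{equation}\label{eq:ids}
K^q\tau^{1-q}=\frac{\tau\nu}n=\rho_n,\qquad \frac{p\Lambda}n\le\rho_n .
\end{equation}
Since $f\le f_\tau\le f+|f|^q\tau^{1-q}$, we have
\begin{equation}\label{eq:floor}
\E f_\tau(X^*,Z)\le\F(X^*)+\rho_n .
\end{equation}
For $X\in\inte\cK$, define the local slope and two derived quantities:
\begin{align*}
\gamma(X,z)&:=\sup_{Y\in\inte\cK,\ Y\ne X}\frac{[f_\tau(X,z)-f_\tau(Y,z)]_+}{\|Y-X\|_X},\\
V(X,z)&:=|f(X,z)|+\gamma(X,z)/\sqrt k,\qquad
\eta(X,z):=V(X,z)^q\,\tau^{1-q}.
\end{align*}
These are jointly measurable, because the supremum can be restricted to a countable dense set. Finally, let $h:=\max\{f-6\eta,-\tau\}$.

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

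Draw one more scenario $Z_{n+1}$ and apply Proposition~\ref{pr:loo} with $t=n+1$. Each term on its left side is distributed as $h(X_n,Z_{n+1})$. By \eqref{eq:ids} and \eqref{eq:floor},
\[
\E\,h(X_n,Z_{n+1})\le\E f_\tau(X^*,Z)+\frac{3p\Lambda}{n+1}\le\F(X^*)+4\rho_n .
\]
The scenario $Z_{n+1}$ is independent of $X_n$, and $h\ge f-6\eta$. By Proposition~\ref{pr:slope}, the left side is at least $\E\,\F(X_n)-C\rho_n$. This proves the bound for $\hat X=X_n$.

Now let $\Gamma>0$ and $\zeta:=2\sqrt{\Gamma/\lambda}$. It remains to show $\F(\hat X)\le\F(X_n)+2K\zeta$. Since $|\F|\le K$ on $\cK$, we may assume $\zeta\le1$. With $r:=\|\hat X-X_n\|_{X_n}$, Lemma~\ref{le:min}(ii) gives
\[
r-\ln(1+r)\le\Gamma/\lambda=\zeta^2/4\le\zeta-\ln(1+\zeta),
\]
so $r\le\zeta$. By Lemma~\ref{le:barrier}(i), $\hat X=(1-\zeta)X_n+\zeta Y$ for some $Y\in\cK$. Convexity of $\F$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{th:prob}}\label{ap:prob}

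Let $\ell:=\min\{h,\tau\}$, which is $f-6\eta$ clipped to $[-\tau,\tau]$. Then
\[
\ell\ge\min\{f,\tau\}-6\eta\ge f-7\eta,\qquad
\ell^2\le2\min\{|f|,\tau\}^2+2\min\{6\eta,\tau\}^2\le14\tau\eta .
\]
Hence $\ell-\ell^2/\tau\ge f-21\eta$. Below, $t$ ranges over $n-m+1,\dots,n$, so that $t>n/2$. Put $y_t:=\ell(X_{t-1},Z_t)/(2\tau)\in[-\frac12,\frac12]$.

\emph{Forward step.} Let $a_t:=\E[y_t-2y_t^2\mid Z_1,\dots,Z_{t-1}]$. By Proposition~\ref{pr:slope},
\begin{equation}\label{eq:at}
2\tau a_t\ge\F(X_{t-1})-C\rho_n .
\end{equation}
Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-\frac12$, the conditional mean of $(1+y_t)^{-1}$ is at most $1-a_t\le e^{-a_t}$. Therefore $\E\prod_te^{a_t}(1+y_t)^{-1}\le1$. By Markov's inequality, with probability at least $1-e^{-\nu}$,
\begin{equation}\label{eq:fw}
\sum_ta_t\le\sum_t\ln(1+y_t)+\nu .
\end{equation}

\emph{Backward step.} Let $\mathcal G_t$ be the $\sigma$-field of events in $Z_1,\dots,Z_n$ that are invariant under permutations of the first $t$ scenarios. These $\sigma$-fields decrease in $t$, and $y_t$ is $\mathcal G_{t-1}$-measurable. Exchangeability, the inequality $\ell\le h$ and Proposition~\ref{pr:loo} give
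\[
\E[y_t\mid\mathcal G_t]\le b_t:=\frac1{2\tau t}\Big(\sum_{i=1}^tf_\tau(X^*,Z_i)+3p\Lambda\Big).
\]
As $b_t$ is $\mathcal G_t$-measurable, $\E[(1+y_t)e^{-b_t}\mid\mathcal G_t]\le1$. All factors with a larger index are $\mathcal G_t$-measurable. Conditioning in increasing order of $t$ therefore gives $\E\prod_t(1+y_t)e^{-b_t}\le1$. With probability at least $1-e^{-\nu}$,
\begin{equation}\label{eq:bw}
\sum_t\ln(1+y_t)\le\sum_tb_t+\nu .
\end{equation}

Combine \eqref{eq:fw} and \eqref{eq:bw} and multiply by $2\tau/m$. By \eqref{eq:at} and convexity of $\F$,
\[
\F(\bar X)\le\sum_{i=1}^n\omega_if_\tau(X^*,Z_i)+\frac{6p\Lambda}n+\frac{4\tau\nu}m+C\rho_n,
\qquad \omega_i:=\frac1m\sum_{t\ge i}\frac1t .
\]
The weights sum to one and are at most $2/n$. The theorem follows from \eqref{eq:ids} and \eqref{eq:floor}. \qed

\subsection{Proof of Corollary~\ref{co:adapt}}\label{ap:adapt}

Consider the values $s'=\min\{2^j,p\}$, $j\ge1$, for which $\cX$ meets $\inte\cK_{s'}$. Assumption~\ref{as:moment}(a) holds on each $\cK_{s'}$ with $q=2$ and constant $2K$. For each $s'$, compute $\bar X$ from the first $n$ scenarios with $\nu=s'p+\ln(1/\delta)$. Return the candidate with the smallest average cost on the other $n$ scenarios.

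Take $j$ with $s<2^j\le2s$, and let $s'=\min\{2^j,p\}$. If $Y\in\cX\cap\inte\cK_p$, then $(1-\theta)X^*+\theta Y\in\cX\cap\inte\cK_{s'}$ for small $\theta>0$. So this $s'$ is among those considered, and Theorem~\ref{th:prob} applies to it with failure probability at most $2\delta$.

We use Bernstein's inequality \cite[Section 2.8]{Vershynin}. If the $\xi_i$ are independent with $\E e^{|\xi_i|/K}\le2$, and $|\omega_i|\le2/n$, then for $u>0$,
\[
\Prob\Big[\Big|\sum_{i=1}^n\omega_i(\xi_i-\E\xi_i)\Big|>CK\Big(\sqrt{\frac un}+\frac un\Big)\Big]\le2e^{-u}.
\]
Take $u=\ln(2p/\delta)\le sp+\ln(1/\delta)\le n$. Apply the inequality to $f_\tau(X^*,Z_i)$, using $|f_\tau|\le|f|$. Apply it also to the validation costs of each of the at most $p$ candidates, conditionally on the first sample. A union bound completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

Both cases use the standard argument about unobserved coordinates. Instances are indexed by $\theta\in\{-1,1\}^N$. Let $\alpha:=\min\{1,N/(2n)\}$. With probability $1-\alpha$, a scenario is blank and has zero cost. Otherwise it is a pair $(e,\theta_e)$ with a uniformly random index $e$.

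Let $\theta$ be uniform, and let $u\in\mathbb R^N$ be computed from the sample. Each index is unobserved with probability at least $1-n\alpha/N\ge\frac12$. In that event $|u_e-\theta_e|\ge1$ with conditional probability at least $\frac12$. Hence
\begin{equation}\label{eq:unseen}
\E\,d(u,\theta)\ge\frac14,\qquad\text{where }d(u,\theta):=\frac1N\sum_e\min\{1,|u_e-\theta_e|\}\in[0,1].
\end{equation}

\emph{Case (a).} Let $\cX=\cK$, $r=\min\{s,\lfloor p/2\rfloor\}$ and $l=p-r$. Put $N=rl\ge sp/6$, and regard $\theta$ as an $r$-by-$l$ matrix. Let $u(X):=16\sqrt l\,X_{12}$, where $X_{12}$ is the upper right $r$-by-$l$ block. A non-blank scenario has cost
\[
\tfrac19K\alpha^{-1/q}\,|u_e(X)-\theta_e| .
\]
On $\cK$ we have $\|X_{12}\|\le\|X-\frac12I\|\le\frac12$. So $\frac1N\sum_eu_e(X)^2\le\frac{256\,l}{rl}\cdot\frac r4=64$, and Assumption~\ref{as:moment}(a) holds.

Call $\theta$ good if $\|\theta\|\le8\sqrt l$. For good $\theta$, put $U=\theta/(8\sqrt l)$ and $X^*=\frac12[I_r\ U]^\top[I_r\ U]$. This matrix has rank $r$ and norm at most one, and $u(X^*)=\theta$. Thus $\F(X^*)=0$ and Assumption~\ref{as:rank} holds. Lemma~\ref{le:signs}(ii) gives $\E\|\theta\|^2\le\frac\pi2(4l+1)\le8l$, so $\theta$ is good with probability at least $\frac78$. By \eqref{eq:unseen}, some good $\theta$ has $\E\,d(u(\hat X),\theta)\ge\frac18$. For that instance, $\E\,\F(\hat X)\ge K\alpha^{1-1/q}/72$.

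\emph{Case (b).} Let $N=p-1$ and index the coordinates by $0,\dots,N$. Let $\cX$ consist of the matrices in $\mathcal S_p$ with $X_{00}=\frac14$ and $X_{ee}=\frac1{4N}$ for $e\ge1$. Then $\cX\subseteq\cK$, and the diagonal element of $\cX$ lies in $\inte\cK$. Let $a$ be the vector with $a_0=1$, $a_e=\theta_e\sqrt N$ and zeros elsewhere. A non-blank scenario has cost $K\alpha^{-1/q}[1-a^\top Xa]_+$, so Assumption~\ref{as:moment}(b) holds.

On $\cX$ we have $u_e(X):=4\sqrt NX_{0e}\in[-1,1]$ and $1-a^\top Xa=\frac12|u_e(X)-\theta_e|$. All costs vanish at $X^*=xx^\top$ with $x=\frac12(1,\theta/\sqrt N)$. By \eqref{eq:unseen}, some $\theta$ has $\E\,\F(\hat X)\ge K\alpha^{1-1/q}/8$.

In both cases $\alpha\ge\frac1{12}\min\{1,kp/n\}$, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:rank}}\label{ap:rank}

We hide a random direction from the oracle, as is usual in black-box lower bounds \cite{NY}. Let $\beta=1/(2r)$. For a unit vector $v$, call $\Pi$ \emph{admissible} if $0\preceq\Pi\preceq I$ and $v^\top\Pi v\le\beta\tr\Pi$. Define
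\[
\F_v(X):=1-\tr X+\max_{\Pi\text{ admissible}}\ip\Pi{X-\beta I}.
\]
This function is convex, takes values in $[0,1]$ on $\cK_1$, and vanishes at $vv^\top$.

Let $\F_0$ be the same function with the maximum taken over all $0\preceq\Pi\preceq I$. That maximum is attained at the projector $\Pi_X$ onto the eigenvalues above $\beta$. Therefore $\F_0(X)=1-\sum_j\min\{\sigma_j(X),\beta\}$, where the $\sigma_j(X)$ are the eigenvalues. In particular, $\F_0(X)\ge\frac12$ if $\rk(X)\le r$. If $\Pi_X$ is admissible, then $\F_v(X)=\F_0(X)$, and $\Pi_X-I$ is a subgradient of both functions at $X$. We let the oracle return this subgradient whenever $\Pi_X$ is admissible.

Let $v$ be uniform on the sphere, and fix $X\in\cK_1$. The range of $\Pi_X$ has an orthonormal basis of at most $2r$ vectors. If $\Pi_X$ is not admissible, one of them, say $b$, has $(b^\top v)^2>\beta$. The spherical cap bound $\Prob[b^\top v>t]\le e^{-pt^2/2}$ \cite[Lemma 2.2]{Ball} shows that this has probability at most $4re^{-p/(4r)}$.

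Fix the random bits of the method and run it on $\F_0$ with the subgradients $\Pi_X-I$. Its queries and its output do not depend on $v$. Except with probability $4r(T+1)e^{-p/(4r)}$, all of their projectors are admissible. The run on $\F_v$ is then identical, and $\F_v(\hat X)=\F_0(\hat X)$. Averaging over $v$ and the random bits shows that some $v$ has the stated property. \qed

\subsection{Auxiliary results}

\begin{proposition}\label{pr:round}
For each $X\in\inte\cK$ there is a finitely supported probability measure $\mu_X$ on $\cK$ such that, for all symmetric $G$ and $H$,
\[
\ip GH\le c_0\sqrt s\,\|H\|_X\int[\ip G{Y-X}]_+\,d\mu_X(Y),\qquad c_0:=1000 .
\]
\end{proposition}

\begin{proof}
By orthogonal invariance, we may assume $X=\diag(x_1,\dots,x_p)$. Put $d_i:=\min\{x_i,1-x_i\}$ for $i\ge1$, and $d_0:=s-\tr X$. Split the indices into $\cI:=\{i:x_i\le\frac12\}$ and $\cJ:=\{i:x_i>\frac12\}$. Then $\sum_{i\ge1}d_i\le s$ and $|\cJ|\le2s$. Let $D_\cI$ and $D_\cJ$ be the diagonal matrices of the $d_i$ on the two sets. The diagonal blocks of $X$ are $D_\cI$ and $I-D_\cJ$. Empty blocks are omitted below.

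Differentiating \eqref{eq:barrier} twice gives
\begin{equation}\label{eq:hess}
\|H\|_X^2=\sum_{i,j=1}^p\frac{H_{ij}^2}{w_{ij}}+\frac{(\tr H)^2}{d_0^2},\qquad
\frac1{w_{ij}}:=\frac1{x_ix_j}+\frac{p/s}{(1-x_i)(1-x_j)} .
\end{equation}
Thus $w_{ij}\le x_ix_j$ and $w_{ij}\le\frac sp(1-x_i)(1-x_j)$. It follows that
\begin{equation}\label{eq:w}
w_{ij}\le d_i,\qquad \sum_{j=1}^pw_{ij}\le s\,d_i,\qquad
w_{ij}\le d_id_j\ \text{ if $i,j\in\cI$ or $i,j\in\cJ$.}
\end{equation}
The middle inequality is where the weight $p/s$ is needed.

We now build four centered random symmetric matrices $\Xi_1,\dots,\Xi_4$ from four independent families of random signs, each denoted by $\xi$. For each $\Xi_a$ we find a number $M_a>0$ with $X+\Xi_a/M_a\in\cK$.

\emph{Within $\cI$.} Let $A_1:=(\sqrt{d_i/s}\,\xi_{il})_{i\in\cI,\,l\le s}$ and $M_1:=2+2\|A_1\|^2$. Let $\Xi_1$ equal $A_1A_1^\top-D_\cI$ on the block $\cI\times\cI$ and vanish elsewhere. Its diagonal is zero, so it does not change the trace. The modified block of $X+\Xi_1/M_1$ is $(1-1/M_1)D_\cI+A_1A_1^\top/M_1$, which lies between $0$ and $I$. Distinct products of signs are orthonormal, so
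\[
\E\ip G{\Xi_1}^2=\frac2s\sum_{i\ne j\in\cI}d_id_jG_{ij}^2 .
\]

\emph{Within $\cJ$.} Define $A_2$ and $M_2$ in the same way on $\cJ$, and let $\Xi_2$ equal $D_\cJ-A_2A_2^\top$ on the block $\cJ\times\cJ$. The preceding argument, applied to $I-X$, gives $X+\Xi_2/M_2\in\cK$. The same formula holds for the second moment, with $\cJ$ in place of $\cI$.

\emph{Between $\cI$ and $\cJ$.} Let $B:=(\sqrt{w_{ij}/s}\,\xi_{ij})_{i\in\cI,\,j\in\cJ}$, $M_3:=2+2\|B\|^2$, and
\[
\Xi_3:=\begin{pmatrix}BB^\top-\E BB^\top&B\\B^\top&\E B^\top B-B^\top B\end{pmatrix}.
\]
Again the diagonal is zero. The two expectations are diagonal matrices, and \eqref{eq:w} gives $\E BB^\top\preceq D_\cI$ and $\E B^\top B\preceq D_\cJ$. Both $M_3(I-D_\cI)$ and $M_3(I-D_\cJ)$ are at least $(1+\|B\|^2)I$. Therefore
\[
M_3X+\Xi_3\succeq\begin{pmatrix}BB^\top&B\\B^\top&I\end{pmatrix}\succeq0,\qquad
M_3(I-X)-\Xi_3\succeq\begin{pmatrix}I&-B\\-B^\top&B^\top B\end{pmatrix}\succeq0 ,
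\]
so $X+\Xi_3/M_3\in\cK$. The linear and quadratic parts of $\ip G{\Xi_3}$ are orthogonal, whence
\[
\E\ip G{\Xi_3}^2\ge\frac4s\sum_{i\in\cI,\,j\in\cJ}w_{ij}G_{ij}^2 .
\]

\emph{The diagonal.} Take signs $\xi_0,\dots,\xi_p$, and let $\bar\xi:=\sum_{i\ge0}d_i\xi_i/\sum_{i\ge0}d_i$. Put $\Xi_4:=\diag(d_i(\xi_i-\bar\xi))_{i\ge1}$ and $M_4:=2$. The $i$th entry is at most $2d_i$ in absolute value, and $\tr\Xi_4=-d_0(\xi_0-\bar\xi)\le2d_0$. Hence $X+\Xi_4/2\in\cK$. With $G_{00}:=0$ and $g:=\sum_{i\ge0}d_iG_{ii}/\sum_{i\ge0}d_i$, we have $\ip G{\Xi_4}=\sum_{i\ge0}d_i(G_{ii}-g)\xi_i$. So
\[
\E\ip G{\Xi_4}^2=d_0^2g^2+\sum_{i\ge1}d_i^2(G_{ii}-g)^2 .
\]

\emph{Combining the four.} Let $\Xi:=\sum_a\Xi_a$, $M:=\sum_aM_a$ and $Q:=\ip G\Xi$. The four second moments add, so \eqref{eq:w} gives
\[
s\,\E Q^2\ge\sum_{i,j=1}^pw_{ij}(G-gI)_{ij}^2+d_0^2g^2 .
\]
The variable $Q$ is a centered polynomial of degree at most two in random signs. By \eqref{eq:hess}, the Cauchy--Schwarz inequality and Lemma~\ref{le:signs}(i),
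\[
\ip GH=\ip{G-gI}H+g\tr H\le\|H\|_X\sqrt{s\,\E Q^2}\le18\sqrt s\,\|H\|_X\,\E[Q]_+ .
\]
The matrix $Y:=X+\Xi/M=\sum_a\frac{M_a}M(X+\Xi_a/M_a)$ lies in $\cK$. Let $\mu_X$ be its law after reweighting the signs by the density $M/\E M$. This measure does not depend on $G$ or $H$, and
\[
\E[Q]_+=\E M\cdot\int[\ip G{Y-X}]_+\,d\mu_X(Y).
\]
Each of $A_1$, $A_2$ and $B$ has at most $2s$ columns, and its entries in row $i$ are at most $\alpha_i:=\sqrt{d_i/s}$ in absolute value. Here $\|\alpha\|_2\le1$ and $\|\alpha\|_\infty^2\le1/(2s)$. By Lemma~\ref{le:signs}(ii), each has expected squared norm at most $\frac\pi2(4+\frac12)<7.1$. So $\E M\le51$, and $18\cdot51\le c_0$.
\end{proof}

\begin{proposition}\label{pr:slope}
Under Assumptions~\ref{as:convex} and~\ref{as:moment}, $\E\,\eta(X,Z)\le C\rho_n$ for every $X\in\inte\cK$.
\end{proposition}

\begin{proof}
Fix $z$, and let $G$ be a subgradient of $f_\tau(\cdot,z)$ at the interior point $X$. Then $\gamma(X,z)\le\max\{\ip GH:\|H\|_X\le1\}$. For every $Y\in\cK$,
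\[
\ip G{Y-X}\le f_\tau(Y,z)-f_\tau(X,z)\le|f(Y,z)|+|f(X,z)| .
\]
In case (a), Proposition~\ref{pr:round} gives
\[
\gamma(X,z)\le c_0\sqrt s\,\Big(|f(X,z)|+\int|f(Y,z)|\,d\mu_X(Y)\Big).
\]
Since $\mu_X$ does not depend on $z$, Minkowski's inequality yields $\|V(X,Z)\|_{L_q}\le(1+2c_0)K$. In case (b), Lemma~\ref{le:barrier}(i) lets us take $Y=X+H$, so $\gamma\le2\bar f$ and $\|V(X,Z)\|_{L_q}\le3K$. In both cases $\E\,\eta\le CK^q\tau^{1-q}=C\rho_n$.
\end{proof}

\begin{proposition}\label{pr:loo}
Let $X_t^{(i)}$ minimize \eqref{eq:Xt} with the $i$th summand deleted. For every $t\ge1$ and every realization of the scenarios,
\[
\sum_{i=1}^th(X_t^{(i)},Z_i)\le\sum_{i=1}^tf_\tau(X^*,Z_i)+3p\Lambda .
\]
\end{proposition}

\begin{proof}
Fix $i$, and evaluate $\gamma$, $V$ and $\eta$ at $(X_t^{(i)},Z_i)$. Let $\Delta:=f_\tau(X_t^{(i)},Z_i)-f_\tau(X_t,Z_i)$.

If $V\le\tau/2$, then $\gamma\le\sqrt k\,V\le\Lambda/2$. Lemma~\ref{le:min}(iii) gives $\Delta\le2\gamma^2/\Lambda\le2V^2/\tau\le2\eta$.

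If $V>\tau/2$, then $f_\tau\ge-\tau$ gives $\Delta\le V+\tau\le3V\le3V(2V/\tau)^{q-1}\le6\eta$.

In both cases $f_\tau(X_t,Z_i)\ge f(X_t^{(i)},Z_i)-6\eta$. As $f_\tau(X_t,Z_i)\ge-\tau$ too, we get $h(X_t^{(i)},Z_i)\le f_\tau(X_t,Z_i)$. Sum over $i$ and apply Lemma~\ref{le:min}(i) with $Y=X^*$.
\end{proof}

\subsection{Useful Lemmata}

\begin{lemma}\label{le:barrier}
Let $X\in\inte\cK$.
\begin{enumerate}
\item[(i)] If $\|H\|_X\le1$, then $X+H\in\cK$.
\item[(ii)] If $Y\in\inte\cK$ and $r=\|Y-X\|_X$, then
\begin{align*}
\ip{\nabla\Phi(Y)-\nabla\Phi(X)}{Y-X}&\ge r^2/(1+r),\\
\Phi(Y)-\Phi(X)-\ip{\nabla\Phi(X)}{Y-X}&\ge r-\ln(1+r).
\end{align*}
\item[(iii)] If $Y\in\cK$, then $\ip{\nabla\Phi(X)}{Y-X}\le3p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Phi$ is a sum of standard self-concordant functions with coefficients at least one, so it is standard self-concordant. Parts (i) and (ii) are then Theorems 4.1.5 and 4.1.7 of \cite{Nesterov}. For (iii), work in an eigenbasis of $X$, with eigenvalues $x_i$:
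\[
\ip{\nabla\Phi(X)}{Y-X}=\sum_i\Big(1-\frac{Y_{ii}}{x_i}\Big)+\frac ps\sum_i\frac{Y_{ii}-x_i}{1-x_i}+\frac{\tr Y-\tr X}{s-\tr X}.
\]
The first term is at most $p$, and the last is at most $1$. Since $Y_{ii}\le1$, we have $(Y_{ii}-x_i)/(1-x_i)\le Y_{ii}$. The middle term is therefore at most $\frac ps\tr Y\le p$.
\end{proof}

\begin{lemma}\label{le:min}
Let $L$ and $\phi$ be finite convex functions on $\cK$. Let $X$ and $X'$ minimize $L+\Lambda\Phi$ and $L+\phi+\Lambda\Phi$, respectively, over $\cX\cap\inte\cK$.
\begin{enumerate}
\item[(i)] For $Y\in\cX\cap\cK$, we have $L(X)\le L(Y)+3p\Lambda$.
\item[(ii)] For $Y\in\cX\cap\inte\cK$ and $r=\|Y-X\|_X$,
\[
(L+\Lambda\Phi)(Y)-(L+\Lambda\Phi)(X)\ge\Lambda(r-\ln(1+r)).
\]
\item[(iii)] If $\phi(X)-\phi(X')\le\gamma\|X'-X\|_X$ with $0\le\gamma\le\Lambda/2$, then $\phi(X)-\phi(X')\le2\gamma^2/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
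For $Y\in\cX\cap\cK$, compare $X$ with $X+\theta(Y-X)$, use convexity of $L$, and let $\theta\downarrow0$. This gives
\begin{equation}\label{eq:foc}
L(X)-L(Y)\le\Lambda\ip{\nabla\Phi(X)}{Y-X}.
\end{equation}
Parts (i) and (ii) now follow from Lemma~\ref{le:barrier}. For (iii), let $r=\|X'-X\|_X$, which we may assume positive. Add \eqref{eq:foc} at $Y=X'$ to the corresponding inequality for the minimizer $X'$ at $Y=X$. The result is
\[
\frac{\Lambda r^2}{1+r}\le\Lambda\ip{\nabla\Phi(X')-\nabla\Phi(X)}{X'-X}\le\phi(X)-\phi(X')\le\gamma r .
\]
Thus $r/(1+r)\le\gamma/\Lambda\le\frac12$. This gives $r\le1$, and then $r\le2\gamma/\Lambda$.
\end{proof}

\begin{lemma}\label{le:signs}
\leavevmode
\begin{enumerate}
\item[(i)] If $Q$ is a centered polynomial of degree at most two in random signs, then $(\E Q^2)^{1/2}\le18\,\E[Q]_+$.
\item[(ii)] Let $A=(a_{ij}\xi_{ij})$ have $l$ columns, where the $\xi_{ij}$ are random signs and $|a_{ij}|\le\alpha_i$. Then
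\[
\E\|A\|^2\le\frac\pi2\Big[\big(\|\alpha\|_2+\sqrt l\,\|\alpha\|_\infty\big)^2+\|\alpha\|_\infty^2\Big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Bonami's inequality states that $\E Q^4\le81(\E Q^2)^2$ \cite[Section 9.1]{ODonnell}. H\"older's inequality gives $\E Q^2\le(\E|Q|)^{2/3}(\E Q^4)^{1/3}$. Hence $(\E Q^2)^{1/2}\le9\,\E|Q|=18\,\E[Q]_+$.

(ii) The quantity $\E\|A\|^2$ is convex and even in each $a_{ij}$, so it is largest at $a_{ij}=\alpha_i$. Let $W$ be a standard Gaussian matrix, and write each entry as a random sign times its absolute value. Jensen's inequality gives $\E\|A\|^2\le\frac\pi2\E\|\diag(\alpha)W\|^2$. The Chevet--Gordon inequality \cite{Gordon} gives $\E\|\diag(\alpha)W\|\le\|\alpha\|_2+\sqrt l\,\|\alpha\|_\infty$. This norm is an $\|\alpha\|_\infty$-Lipschitz function of $W$, so its variance is at most $\|\alpha\|_\infty^2$ by the Gaussian Poincar\'e inequality.
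\end{proof}

\end{document}
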